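# Approximation thresholds for the subspace-embedded spherical cluster model

Claude

*Autonomous unpublished manuscript*

## Abstract

A *subspace-embedded spherical cluster* (SESC) models $n$ points of $\mathbb R^d$ by a sphere lying in an affine subspace of dimension $m$. A point pays its squared distance to the subspace, plus $\mu$ times the power of its projection if that projection lies outside the sphere. The squared radius is a fraction $\eta$ of the projected variance. For $m=d$, Cazals, Commaret and Goldenberg proved that fitting this model is a strictly convex problem and gave an exact solver. We determine how much of this tractability remains when the subspace must be found too. Our results hold for all fixed $\eta\in(0,1)$ and $\mu>0$, with $n\ge(1+\eta)/(1-\eta)$.

First, exact fitting is NP-hard for lines and for hyperplanes. Second, put $r=\min(m,d-m)$. A polynomial-time algorithm achieves the ratio $1+O(r^{-1/2})$ if $\mu\le1$, and $1+O(r^{-1/3})$ if $\mu>1$. In both cases it is NP-hard, for $d=2m$, to improve the error term by more than a constant factor. Third, the ratio $1+\epsilon$ can be achieved for every $m$ in time $2^{O(\epsilon^{-4}\log(1/\epsilon))}\mathrm{poly}(n,d)$, and the exponent $4$ is optimal under the Exponential Time Hypothesis.

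The algorithms are randomized, and are analysed with exact eigendecompositions and semidefinite programming.

## 1 Introduction

**Cluster models.** Fitting one shape to one group of points is the inner step of clustering methods of the $k$-means type. Wang, Ding and Li [20] proposed affine subspaces and spheres as shapes. Cazals, Commaret and Goldenberg [5] showed that the spherical model has a unique optimal center, which they compute by descent in an arrangement of spheres. They also define the SESC model, which combines the two shapes, and announce its use in positive codimension. They do not study how to choose the subspace. Two limiting cases are easy: $m=d$ is their convex problem, and $\eta=0$ is an eigenvalue problem.

**Fitting subspaces.** Many variants of principal component analysis (PCA) are hard. Approximation algorithms and hardness results are known for $\ell_p$ and robust losses [6, 7]. Quadratic optimization over the Grassmannian has no fully polynomial approximation scheme unless P = NP [11]. Conditional exponential lower bounds are known for PCA with outliers [16] and for fair low-rank approximation [17].

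The work closest to our algorithms is that of Tantipongpipat et al. [18]. They relax projectors to matrices $0\preceq P\preceq I$, and round a problem with $k$ criteria using $O(\sqrt k)$ extra dimensions. In the SESC model each data point acts as a criterion, so a loss of this kind grows with $n$. We know of no earlier hardness result or approximation scheme for the SESC model.

**Contributions.** We prove that, unless P = NP, exact polynomial-time fitting already fails in codimension one. We then find the worst-case approximation threshold in terms of $r$, up to a constant factor in the error. Its exponent changes at $\mu=1$. Finally, under the Exponential Time Hypothesis (ETH), we find the time needed for accuracy $\epsilon$, up to logarithmic factors in the exponent. This last lower bound stores $\Omega(d^2)$ Boolean variables in a single subspace of $\mathbb R^d$. Throughout, $\eta$ and $\mu$ are fixed, and the algorithms follow the numerical convention of Section 3.4.

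The main text gives the statements and constructions. The Supporting Information contains the proofs.

## 2 The SESC fitting problem

### 2.1 Notations

We fix rational numbers $\eta\in(0,1)$ and $\mu>0$. Implicit constants depend on them only. The data are $n\ge(1+\eta)/(1-\eta)$ points of $\mathbb R^d$, not all equal, so that
$$\theta:=\frac{\eta n}{n-1}\le\frac{1+\eta}2<1 .$$
The average over the data is written $\mathbb E_x$. We assume $\mathbb E_xx=0$, and put $\Sigma=\mathbb E_xxx^\top$ and $T=\operatorname{tr}\Sigma$.

All projectors are orthogonal. For matrices, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_F$ are the Frobenius product and norm, and $\|\cdot\|$ is the operator norm. We write $t_+=\max(0,t)$.

### 2.2 Model and results

**Definition 1 (SESC, [5, Sec. 2.3]).** Let $V$ be a linear subspace with projector $P$, and let $c\in\mathbb R^d$. The mean dispersion of the cluster $(V,c)$ is
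$$\operatorname{cost}(V,c)=\mathbb E_x\Big[\|(I-P)(x-c)\|^2+\mu\big(\|P(x-c)\|^2-\theta\,\mathbb E_{x'}\|P(x'-c)\|^2\big)_+\Big].$$
Given $1\le m\le d-1$, let OPT be its minimum over all $c$ and all $V$ of dimension $m$. Put $r=\min(m,d-m)$.

The algorithms below succeed with probability at least $2/3$ and follow the convention of Section 3.4. All hard instances consist of $\mathrm{poly}(d)$ distinct points with coordinates of $O(\log d)$ bits.

**Theorem 1 (Lines and hyperplanes).** For some constant $C$, approximating OPT within $1+d^{-C}$ is NP-hard, both for $m=1$ and for $m=d-1$.

**Theorem 2 (Polynomial time).** Let $\alpha=1/2$ if $\mu\le1$, and $\alpha=1/3$ if $\mu>1$.

(a) A randomized polynomial-time algorithm finds a cluster of dimension $m$ and cost $(1+O(r^{-\alpha}))\,\mathrm{OPT}$.

(b) For some constant $\gamma>0$, approximating OPT within $1+\gamma r^{-\alpha}$ is NP-hard on instances with $d=2m$.

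**Theorem 3 (Arbitrary accuracy).**

(a) For $0<\epsilon\le1/2$, a randomized algorithm finds a cluster of dimension $m$ and cost at most $(1+\epsilon)\,\mathrm{OPT}$ in time $2^{O(\epsilon^{-4}\log(1/\epsilon))}\mathrm{poly}(n,d)$.

(b) Assume ETH. For some constant $C$, no algorithm approximates OPT within $1+\epsilon$ in time $2^{\epsilon^{-4}/\log^C(1/\epsilon)}\mathrm{poly}(n,d)$, and none approximates it within $1+1/d$ in time $2^{d^2/\log^Cd}\,\mathrm{poly}(n)$. The same holds for randomized algorithms under the randomized ETH.

A grid search over all subspaces achieves the ratio $1+1/d$ in time $2^{O(d^2\log d)}\mathrm{poly}(n)$. By Theorem 3(b), this is nearly optimal under ETH.

## 3 Optimization: relaxation and rounding

### 3.1 Functional decomposition

For a symmetric matrix $0\preceq P\preceq I$ and $z\in\mathbb R^d$, put $q(x)=(x-z)^\top P(x-z)$ and $s=z^\top Pz$. Then $\mathbb E_xq=\langle P,\Sigma\rangle+s$. Define
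$$\Phi(P,z)=T+s+J(q),\qquad \varphi(P)=\min_z\Phi(P,z),$$
where
$$J(q)=\mu\,\mathbb E_x(q-\theta\mathbb E_xq)_+-\mathbb E_xq=(\mu-1)\mathbb E_xq-\mu\,\mathbb E_x\min(q,\theta\mathbb E_xq).\tag{1}$$
For a projector, $\operatorname{cost}(V,c)=\Phi(P,c)+\|c-Pc\|^2$ and $\Phi(P,z)=\Phi(P,Pz)$. Hence OPT is the minimum of $\varphi$ over the projectors of rank $m$.

**Proposition 1.**

1. We have $|J(q)-J(q')|\le(1+2\mu)\mathbb E_x|q-q'|$. If $\mu\le1$, then $J$ is nonincreasing.
2. We have $\Phi(P,z)=\Omega(T+s)$ and $\Phi(P,0)\le(1+\mu)T$. In particular $\mathrm{OPT}=\Theta(T)$.
3. The functions $\Phi(P,\cdot)$ and $\varphi$ are convex, and $\varphi$ is the value of a semidefinite program.

For the algorithms we scale to $T=1$, so that additive and relative errors have the same order.

### 3.2 Rounding to a projector

The *fractionality* $\kappa(P)=\operatorname{tr}(P-P^2)$ is concave, and vanishes exactly on projectors. We use the convex programs
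$$\mathrm{SDP}(\ell):\qquad \min\{\varphi(P):\ 0\preceq P\preceq I,\ \operatorname{tr}P=m,\ \kappa(P)\ge\ell\}.$$
The last constraint is useful because more fractional matrices can be rounded more accurately. The rounding is a random walk, in the spirit of discrepancy algorithms [2, 12].

**Procedure Round.** The input is a matrix $0\preceq P\preceq I$ of integer trace.

1. While $\kappa(P)\ge8$, do the following. Pass to a basis in which $P=\operatorname{diag}(p_a)$, and put $\rho_a=p_a(1-p_a)$. Add to $P$ a symmetric matrix $\Delta$ with zero diagonal and entries $\Delta_{ab}=\pm d^{-2}\sqrt{\rho_a\rho_b}$. The signs for $a<b$ are independent and uniform.
2. Lay intervals with lengths the eigenvalues of $P$ end to end. Select those hit by a uniformly shifted copy of $\mathbb Z$. Return the projector $\hat P$ onto the corresponding eigenvectors.

**Proposition 2 (Rounding).** Let $R=P-P^2\ne0$. Round makes at most $d^5$ iterations and returns a projector of rank $\operatorname{tr}P$. For all $y\in\mathbb R^d$ and $0<b\le1$,
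$$\mathbb E\big(|y^\top(\hat P-P)y|-b\,y^\top Ry\big)_+\le\frac{19}{b\,\kappa(P)}\,y^\top Ry .$$

Imposing $\kappa\ge\ell$ costs $O(\ell/r)$, and rounding then costs $O(\ell^{-1/2})$. Balancing these gives the exponent $1/3$. When $\mu\le1$, only decreases of $q$ are harmful. We can then inflate $P$ before rounding, which leads to the exponent $1/2$.

### 3.3 Approximation scheme

Suppose that a good projector is far from the solution of $\mathrm{SDP}(0)$. Then their midpoint is very fractional, and rounding succeeds. Otherwise, $O(\epsilon^{-4})$ linear measurements of that projector determine its cost up to $O(\epsilon)$. We enumerate their possible values using the next result.

**Proposition 3 (Few measurements).** Let $\mathcal L$ be a $K$-dimensional space of symmetric $D\times D$ matrices, with $K\ge1$ and $D\ge2$, and let $\pi$ be the projection onto $\mathcal L$. Let $1\le r\le D$ and $0<\delta\le1/2$. In randomized time $(D/\delta)^{O(K+r)}$ one can list projectors of rank $r$ so that, with probability at least $0.9$, every projector $W$ of rank $r$ satisfies $\|\pi(W-W')\|_F\le\delta$ for some listed $W'$.

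The proof enumerates Lagrange multipliers, as is done for systems of few quadratic equations [9]. A random linear perturbation removes degeneracies, as in [4].

### 3.4 Numerics

As in [5], the algorithms are analysed in exact real arithmetic. Eigendecompositions, bisection and bounded semidefinite programs can be carried out to accuracy $2^{-p}$ in time polynomial in $p$. Following the usual convention (see [18]), we count them as exact polynomial-time operations and do not track numerical errors. The lower bounds are in the Turing model.

## 4 Lower bounds: encoding constraints in a point cloud

### 4.1 From tests to point clouds

A small mass of remote points changes the covariance while barely affecting the truncated term in (1). The two can therefore be designed separately.

**Proposition 4 (Realization).** Let $\nu$ be a measure of mass at most $1/2$, with $\mathrm{poly}(d)$ atoms of norm $O(1)$. Let $\Sigma\succeq\int xx^\top d\nu$ have trace $O(1)$, and put
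$$\Psi(P)=\operatorname{tr}\Sigma+(\mu-1)\langle P,\Sigma\rangle-\mu\int\min\big(x^\top Px,\ \eta\langle P,\Sigma\rangle\big)\,d\nu .\tag{2}$$
For any fixed $C$, one can compute in polynomial time a set of $\mathrm{poly}(d)$ distinct points, with $O(\log d)$-bit coordinates, such that $|\varphi-\Psi|\le d^{-C}$ on all projectors.

These point sets have $\mathrm{OPT}=O(1)$. So an additive gap $g\ge d^{-O(1)}$ for $\min\Psi$ gives a multiplicative gap $1+\Omega(g)$ for OPT.

**Definition 2.** A *test* is an inequality $w^\top Pw\ge t$ or $w^\top Pw\le t$, with $\|w\|=1$ and $m/(3d)\le t\le1$. An equality is a pair of tests. A *test system* is a probability distribution on $\mathrm{poly}(d)$ tests. It has *spread* $K$ if $\mathbb E\,ww^\top\preceq(K/d)I$. We write $\operatorname{viol}(P)$ for the expected amount by which $P$ violates a test.

**Proposition 5 (Emulation).** From a test system of spread $K$, one can compute $\nu,\Sigma$ as in Proposition 4 and a number $\Psi_0$ with the following property. Every projector $P$ of rank $m$ satisfies
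$$\Psi(P)\ge\Psi_0+\frac{\mu\eta^2m^2}{12Kd^2}\operatorname{viol}(P),$$
with equality if $\operatorname{viol}(P)=0$.

We rely on two known facts.

**Fact A ([3, 8, 14]).** A polynomial-time reduction maps a 3-CNF formula with $M$ clauses to one with $N$ variables, where $M\le N\le M\log^{O(1)}M$. The new formula has $\Theta(N)$ clauses, and each variable occurs $O(1)$ times. Satisfiability is preserved. If the input is unsatisfiable, every assignment violates $\Omega(N)$ clauses of the output.

**Fact B.** One can construct in time $\mathrm{poly}(j)$ an 8-wise independent multiset $\mathcal S_j\subset\{\pm1\}^j$ [1]. Every polynomial $f$ of degree at most two satisfies $\mathbb E|f|\ge\frac19(\mathbb Ef^2)^{1/2}$ on $\mathcal S_j$. This follows from Hölder's inequality and Bonami's inequality $\mathbb Ef^4\le81(\mathbb Ef^2)^2$ [13].

### 4.2 One bit per coordinate

Write $[\cdot,\cdot,\cdot]$ for the constraint that exactly one of three literals is true. We use a standard gadget (cf. [15]) on the formula of Fact A. Each clause $l_1\vee l_2\vee l_3$ is replaced by $[\bar l_1,u_1,u_2]$, $[u_2,l_2,u_3]$ and $[u_3,u_4,\bar l_3]$, with fresh variables $u_i$. This preserves satisfiability, the gap and the bounded occurrences. In this subsection, $N$ is the new number of variables.

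Let $A=\mathbb R^{2N}$ be a coordinate subspace of $\mathbb R^d$, with one coordinate per literal. The *core system* consists of three equally weighted groups of equalities $w^\top Pw=t$:

- $w=\chi/\sqrt{2N}$ and $t=1/2$, for $\chi\in\mathcal S_{2N}$;
- $w=(e_l+e_{\bar l})/\sqrt2$ and $t=1/2$, for each variable $l$;
- $w=(e_l+e_{l'}+e_{l''})/\sqrt3$ and $t=1/3$, for each constraint $[l,l',l'']$.

Put $\operatorname{err}(P)=\mathbb E|w^\top Pw-t|$.

**Proposition 6 (Core system).** If the formula is satisfiable, some projector onto $N$ coordinates of $A$ has $\operatorname{err}=0$. Every projector $P$ of $\mathbb R^d$ satisfies $|\operatorname{tr}P_{AA}-N|\le6N\operatorname{err}(P)$. If the formula is unsatisfiable, it also satisfies
$$\sqrt N\operatorname{err}(P)+\frac1N\sum_{b\notin A}P_{bb}(1-P_{bb})=\Omega(1).\tag{3}$$

Taking $d=2N$ gives a gap of order $r^{-1/2}$. When $\mu>1$, we can add about $N^{3/2}$ coordinates of small variance and keep the gap $N^{-1/2}$, which is then of order $r^{-1/3}$.

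### 4.3 One bit per matrix entry

**Six sign matrices.** Take the formula of Fact A, with $N$ variables. Let $k$ be the power of two with $N\le k^2<4N$. After adding unused variables, index the variables by the entries of a $k\times k$ matrix. We impose the following conditions on six matrices $Z^1,\dots,Z^6\in\{\pm1\}^{k\times k}$:

- for each variable $i$, we have $Z^1_iZ^2_i=Z^3_iZ^4_i=Z^5_iZ^6_i$;
- each clause on variables $i,j,l$ is satisfied by the values $Z^1_iZ^2_i$, $Z^3_jZ^4_j$, $Z^5_lZ^6_l$.

Each condition reads one entry of each matrix. It is thus a conjunction of inequalities
$$\sum_{h=1}^6\sigma_hZ^h_{a_hb_h}\le4,\tag{4}$$
one for each forbidden sign pattern $\sigma$. There are $\Theta(k^2)$ inequalities, and each entry occurs in $O(1)$ of them.

If the formula is unsatisfiable, any six sign matrices violate $\Omega(k^2)$ inequalities. If it is satisfiable, choose $Z^1,Z^3,Z^5$ uniformly at random and let a satisfying assignment determine the others. This gives a random solution in which each $Z^h$ is uniformly distributed.

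**Probes.** Let $d=48k$ and $m=d/2$. Split the coordinates into blocks $R^h_1,\dots,R^h_4,C^h_1,\dots,C^h_4$ of size $k$, for $1\le h\le6$. We describe tests in terms of the reflection $Q=2P-I$. Any threshold in $[-\frac12,\frac12]$ is allowed by Definition 2.

Let $u,v$ be unit vectors in distinct blocks. To *probe* the condition $u^\top Qv\in[t_1,t_2]$ is to test
$$u^\top Qu=0,\qquad v^\top Qv=0,\qquad t_1\le w^\top Qw\le t_2\quad\text{for } w=(u+v)/\sqrt2 .$$
The distance from $u^\top Qv$ to $[t_1,t_2]$ is at most the sum of these violations.

**The test system.** Let $\delta\le1/2$ be a small constant, and let $\lambda$ be a large constant times $\sqrt{\log k}$. In (T1)–(T4) we fix $h$, drop it from the notation, and put $X=Q_{R_1C_1}$ and $X'=Q_{R_2C_1}$.

- **(T1)** Prescribe $Q_{R_1C_2}=\frac12I$, $Q_{R_2C_3}=0$, and $Q_{R_1B}=0$ for each of the 44 blocks $B\notin\{R_1,C_1,C_2,C_3\}$. For each block with prescribed value $F$, one group probes $u^\top Qv=u^\top Fv$, with $(u,v)=\chi/\sqrt k$ and $\chi\in\mathcal S_{2k}$.
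- **(T2)** One group probes that each diagonal entry of $Q_{R_2C_2}$ equals $-2\delta^2$.
- **(T3)** One group probes that each entry of $X$ and $X'$ has absolute value at most $\delta/\sqrt k$.
- **(T4)** For each $j=1,2,4,\dots,k$, one group probes $j^{-1/2}|\sum_{b\in\mathcal I}\chi_bX_{ab}|\le\lambda\delta/\sqrt k$, and likewise for $X'$. It ranges over all rows $a$, dyadic intervals $\mathcal I$ of length $j$, and $\chi\in\mathcal S_k$.
- **(T5)** One last group handles the inequalities (4). For each of them, take $e_{a_h}$ in $R_1^h$ and $e_{b_h}$ in $C_1^h$, and put $w=12^{-1/2}\sum_h(e_{a_h}+\sigma_he_{b_h})$. Test $w^\top Qw\le2\delta/(3\sqrt k)$. Also probe that $Q$ vanishes between any two of these twelve coordinates with different $h$.

The $O(\log k)$ groups have equal weight, and each is uniform on its tests.

**Proposition 7.** Let $k$ be large. This system has spread $O(1)$. If the formula is satisfiable, some projector of rank $m$ has $\operatorname{viol}=0$. Otherwise every projector of rank $m$ has $\operatorname{viol}>k^{-1/2}\log^{-3}k$.

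Groups (T1) and (T2), together with $Q^2=I$, force $\langle X,X'\rangle$ to be as large as the bounds (T3) allow. This pushes the entries of $X$ to $\pm\delta/\sqrt k$. Since violations are only averaged, a few large entries could produce the same inner product. The groups (T4) exclude this.

## 5 Outlook

The convexity found in [5] extends to the relaxation of the SESC problem. The difficulty lies in requiring $P$ to be a projector, and Theorem 2 shows that it fades when the dimension and codimension are both large.

Some questions remain. Theorem 2(b) concerns $d=2m$, and the threshold may be smaller for very unbalanced dimensions. The exponents in Theorem 3 differ by a polylogarithmic factor. It would also be useful to have a rounding procedure fast enough for the inner loop of a mixture algorithm.

## Supporting information

- Section A: Algorithms and their analysis
- Section B: Proofs of the lower bounds

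## A Algorithms and their analysis

### A.1 The objective and the rounding procedure

**Proof of Proposition 1.** The two claims of item 1 follow from the two expressions in (1), respectively.

For item 2, Jensen's inequality gives
$$\Phi\ge T-\langle P,\Sigma\rangle+\mu(1-\theta)\big(\langle P,\Sigma\rangle+s\big)=\Omega(T+s).$$
The upper bound follows from $(q-\theta\mathbb E_xq)_+\le q$.

For item 3, write
$$\Phi=T-\langle P,\Sigma\rangle+\mu\,\mathbb E_x\big(x^\top Px-2c^\top x-\theta\langle P,\Sigma\rangle+(1-\theta)s\big)_+,\tag{5}$$
with $c=Pz$. This is convex in $z$. As a function of free variables $(P,c,s)$, it is convex, and nondecreasing in $s$. The condition $\begin{pmatrix}P&c\\c^\top&s\end{pmatrix}\succeq0$ says that $c=Pz$ and $s\ge z^\top Pz$ for some $z$. So $\varphi(P)$ is the minimum of (5) over $(c,s)$ under this condition. The minimum is attained, since item 2 bounds $s$. ∎

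**Proof of Proposition 2.** Put $\sigma=d^{-2}$. Consider one iteration, from $(P,R,\kappa)$ to $(P',R',\kappa')$, so that $8\le\kappa\le d/4$.

We have $\Delta=R^{1/2}ER^{1/2}$ with $\|E\|\le\sigma d\le1$. Hence $-R\preceq\Delta\preceq R$, and $0\preceq P'\preceq I$. The trace is unchanged. Moreover $R'=R+\Gamma-\Delta^2$, where $\Gamma_{ab}=(1-p_a-p_b)\Delta_{ab}$. Therefore
$$\kappa'=\kappa-\sigma^2\sum_a\rho_a(\kappa-\rho_a)\in[\kappa-\sigma^2\kappa^2,\ \kappa-\sigma^2].$$
This value does not depend on the signs, and it bounds the number of iterations.

Put $u=y^\top Ry$. Then $u'=u+\xi-\zeta$, with $\xi=y^\top\Gamma y$ and $\zeta=\|\Delta y\|^2$. Independence of the signs gives
$$\mathbb E\xi^2\le2\sigma^2u^2,\qquad \mathbb E(y^\top\Delta y)^2\le2\sigma^2u^2,\qquad \sigma^2(\kappa-\tfrac14)u\le\mathbb E\zeta\le\sigma^2\kappa u .$$
Also $\zeta\le\sigma^2d^2u$, so $\mathbb E\zeta^2\le\sigma^4d^2\kappa u^2\le\sigma^2u^2$. Since $\xi$ is odd in $\Delta$ and $\zeta$ is even,
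$$\mathbb Eu'\le u\big(1-\sigma^2(\kappa-\tfrac14)\big),\qquad \mathbb Eu'^2\le u^2\big(1-\sigma^2(2\kappa-4)\big).$$
As $\kappa^2\le(\kappa+1)(\kappa-\frac14)$, the first bound shows that $u/(\kappa+1)$ is a supermartingale. The second gives
$$\mathbb E\frac{u'^2}{\kappa'}\le\frac{u^2}\kappa\big(1-\sigma^2(\kappa-4)\big)\le\frac{u^2}\kappa-\frac{\sigma^2u^2}2 .$$
Let $e$ be the total change of $y^\top Py$ so far. It follows that $e^2+4u^2/\kappa$ is a supermartingale too.

Write $u_0,\kappa_0$ for the initial values. When the loop ends we have $\kappa<8$, so
$$\mathbb Ee^2\le4u_0^2/\kappa_0,\qquad \mathbb Eu\le9u_0/\kappa_0 .$$
Step 2 selects exactly $\operatorname{tr}P$ eigenvectors, the $a$-th with probability $p_a$. It changes $y^\top Py$ by an amount $e_2$ with $\mathbb E|e_2|\le2\,\mathbb Eu$.

If $u_0=0$, both errors vanish. Otherwise
$$\mathbb E(|e+e_2|-bu_0)_+\le\frac{\mathbb Ee^2}{4bu_0}+\mathbb E|e_2|\le\frac{u_0}{b\kappa_0}+\frac{18u_0}{\kappa_0}\le\frac{19u_0}{b\kappa_0}.\qquad∎$$

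**Lemma 1.** If $T=1$ and $\kappa=\kappa(P)\ge1$, then $\mathbb E\varphi(\hat P)\le\varphi(P)+O(\kappa^{-1/2})$.

**Proof.** Take $b=\kappa^{-1/2}$ in Proposition 2. Since $R\preceq P$, we get $\mathbb E|y^\top(\hat P-P)y|\le20\kappa^{-1/2}y^\top Py$. Let $z$ be optimal for $P$, so that $s=O(1)$. Apply the bound to $y=z$ and to each $y=x-z$, and use Proposition 1(1). ∎

### A.2 Proof of Theorem 2(a)

If $r<64$, any projector of rank $m$ suffices, by Proposition 1(2). Assume $r\ge64$. The excess over OPT is nonnegative, so by Markov's inequality it is enough to bound its expectation.

**Any $\mu$.** Let $P^*$ be an optimal projector, and put $\ell=r^{2/3}$ and $t=2\ell/r$. By concavity, the matrix $(1-t)P^*+t\frac mdI$ has fractionality at least $t\,m(d-m)/d\ge\ell$. By convexity, its value is at most $\mathrm{OPT}+O(t)$. By Lemma 1, rounding the solution of $\mathrm{SDP}(\ell)$ has expected excess $O(t+\ell^{-1/2})=O(r^{-1/3})$.

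**The case $\mu\le1$.** Put $\ell=\sqrt r\ge8$. Let $(P,z)$ solve $\mathrm{SDP}(0)$, so that $s=O(1)$.

*Step 1: make the center a fixed vector.* Choose a unit vector $g$ with $g^\top\Sigma g\le1/d$. Put
$$U=P^{1/2},\qquad a=Uz,\qquad U_0=U(I-gg^\top),\qquad D=I-U_0U_0^\top\succeq0 .$$
Let $h=Da/\sqrt{a^\top Da}$, or $h=0$ if $Da=0$. Then $hh^\top\preceq D$ and $hh^\top a=Da$. So $U_1=U_0+hg^\top$ satisfies $U_1U_1^\top\preceq I$ and $U_1U_1^\top a=a$.

Put $P_1=U_1^\top U_1$ and $c=U_1^\top a$. We have
$$0\preceq P_1\preceq I,\qquad P_1c=c,\qquad \|c\|^2=s,\qquad|\operatorname{tr}P_1-m|\le1 .$$
The function $q(x)=\|Ux-a\|^2$ becomes $q_1(x)=\|U_1x-a\|^2$, and $\|(U_1-U)x\|\le2|g^\top x|$. By Cauchy–Schwarz, $\Phi(P_1,c)\le\mathrm{OPT}+O(d^{-1/2})$.

*Step 2: inflate.* Let $P_2=P_1+t(I-P_1)$, with $t=\ell/\operatorname{tr}(I-P_1)\le1/2$. The trace grows by $\ell$, and $\kappa(P_2)\ge t(1-t)\operatorname{tr}(I-P_1)\ge\ell/2$.

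For $b\in[0,1]$, the map $p\mapsto p-bp(1-p)$ is an increasing bijection of $[0,1]$. We can thus define $0\preceq P_3\preceq I$ by
$$P_3-b(P_3-P_3^2)=P_2 .$$
The quantity $\operatorname{tr}P_3-\operatorname{tr}P_2=b\,\kappa(P_3)$ is continuous in $b$ and vanishes at $b=0$. At $b=1$ it equals $\operatorname{tr}(P_2^{1/2}-P_2)\ge\kappa(P_2)/2\ge\ell/4$. Choose $b$ so that it lies in $[\ell/8,\ell/4]$ and $\operatorname{tr}P_3$ is an integer. Then $\operatorname{tr}P_3=m+j$ with $0\le j\le2\ell$, and $P_3c=c$.

*Step 3: round.* Round $P_3$ to $\hat P$. Since $P_1\preceq P_2$, Proposition 2 gives
$$\mathbb E(y^\top P_1y-y^\top\hat Py)_+=O(\|y\|^2/\ell).$$
Applied to $y=c$, that proposition also gives $\hat Pc=c$, so $s$ is unchanged. As $J$ is nonincreasing and Lipschitz, $\mathbb E\,\Phi(\hat P,c)\le\Phi(P_1,c)+O(1/\ell)$.

*Step 4: restore the rank.* The space $\operatorname{range}\hat P\cap c^\perp$ has dimension at least $m+j-1$. Take an orthonormal basis of it, and remove from $\hat P$ the $j$ basis vectors of least variance. This preserves $s$, and changes $q$ by at most $j/(m+j-1)=O(\ell/r)$ in mean.

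The total expected excess is $O(r^{-1/2})$. ∎

### A.3 Proof of Proposition 3

Put $\Lambda=8\sqrt D/\delta^2$ and $\gamma=1/(100\Lambda D^{13})$. Draw $G$ uniformly from the unit Frobenius ball of symmetric matrices. Let $\mathcal B\subset\mathcal L$ be a grid of at most $(3\Lambda D/\gamma^2)^K$ points that is $\gamma^2$-dense in the ball of radius $\Lambda$ of $\mathcal L$.

*Few eigenvalues are close.* For $B\in\mathcal B$, let $\alpha_1<\dots<\alpha_D$ be the eigenvalues of $G+B$, which are almost surely simple. Call a pair $a<b$ *close* if $\alpha_b-\alpha_a\le\gamma$.

Consider the map that keeps the eigenvectors and replaces $\alpha_a$ by $\alpha_a+aD^{-4}$. It is injective, and moves a matrix by at most $D^{-2}$. In spectral coordinates, Lebesgue measure has density proportional to $\prod_{a<b}(\alpha_b-\alpha_a)$. On the matrices with at least $3K$ close pairs, the map therefore multiplies volume by at least $(D^4\gamma)^{-3K}$.

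It sends the unit ball around $B$ into a ball whose volume is larger by a factor at most $(1+D^{-2})^{D^2}<3$. So the probability that some $B\in\mathcal B$ has at least $3K$ close pairs is at most
$$3\,|\mathcal B|\,(D^4\gamma)^{3K}\le3\,(3\Lambda D^{13}\gamma)^K<0.1 .$$
We assume this does not happen.

*The list.* For each $B\in\mathcal B$, work in an eigenbasis of $G+B$ and enumerate the symmetric matrices of the following form.

- For each close pair $(a,b)$, the entries $ab$, $aa$ and $bb$ lie on a grid of mesh $\gamma/D$ in $[-1,1]$.
- The other off-diagonal entries vanish.
- The other diagonal entries are $0$ or $1$, with at most $2r$ ones.

List a nearest projector of rank $r$ to each of these matrices. The list has size $(D/\delta)^{O(K+r)}$.

*Correctness.* Given $W$, let $W_1$ minimize $\frac\Lambda2\|\pi(W_1-W)\|_F^2+\langle G,W_1\rangle$ among projectors of rank $r$. Comparing with $W$, and using $\|W-W_1\|_F\le\sqrt D$, we get $\|\pi(W_1-W)\|_F\le\delta/2$.

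Stationarity under rotations says that $W_1$ commutes with $G+\Lambda\pi(W_1-W)$. So for some $B\in\mathcal B$, the commutator of $W_1$ and $G+B$ has Frobenius norm at most $2\gamma^2$. In the eigenbasis of $G+B$, its entries are $(\alpha_b-\alpha_a)(W_1)_{ab}$. Hence the off-diagonal entries of $W_1$ outside close pairs have Frobenius norm at most $2\gamma$.

Every projector satisfies
$$P_{aa}(1-P_{aa})=\sum_{b\ne a}P_{ab}^2 .\tag{6}$$
Thus the diagonal entries of $W_1$ at indices in no close pair are within total distance $8\gamma^2$ of $\{0,1\}$. At most $2r$ of them round to $1$. Some enumerated matrix is therefore within $4\gamma$ of $W_1$, and the corresponding listed projector is within $8\gamma\le\delta/2$ of $W_1$. ∎

### A.4 Proof of Theorem 3(a)

It suffices to reach $\mathrm{OPT}+O(\epsilon)$ when $1/\epsilon$ is an integer. By Theorem 2(a), we may assume $r\le\epsilon^{-3}$.

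Let $H\subseteq H'\subseteq H''$ be spanned by the leading $\epsilon^{-2}$, $r\epsilon^{-2}$ and $r\epsilon^{-2}+r$ eigenvectors of $\Sigma$, or by all of them if there are fewer. Let $\Pi$ project onto $H$. Since $T=1$,
$$\Sigma\preceq\Pi+\epsilon^2I .\tag{7}$$
For a projector $P$ of rank $m$, put $W=P$ if $m\le d/2$, and $W=I-P$ otherwise. Then $W$ has rank $r$. Call $P$ *confined* if the range of $W$ lies in $H''$.

**Lemma 2.** There are a confined projector $P^*$ and a vector $z\in H$ with $\|z\|=O(\epsilon^{-2})$ and $\Phi(P^*,z)\le\mathrm{OPT}+O(\epsilon)$.

**Proof.** Take an optimal pair $(P,c_0)$ with $Pc_0=c_0$, so that $\|c_0\|=O(1)$. Some orthogonal map $S$ fixes $H'$ pointwise and sends the range of $W$ into $H''$. The vector $S^\top x-x$ has covariance at most $(4\epsilon^2/r)I$. So replacing $x$ by $S^\top x$ changes $\|Wx\|^2$ and $c_0^\top x$ by $O(\epsilon)$ in mean. Therefore $P^*=SPS^\top$ and $c=Sc_0$ have value $\mathrm{OPT}+O(\epsilon)$.

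Let $M=P^*\Pi P^*$. Write $c=c'+c''$, where $c'$ is the component of $c$ on the eigenvalues of $M$ that are at least $\epsilon^2$. Then $c'=Mv$ with $\|v\|\le\epsilon^{-2}\|c\|$. Put $z=\Pi P^*v$, so that $P^*z=c'$.

The vector $c''$ lies in the range of $P^*$, so $\|\Pi c''\|^2=c''^\top Mc''\le\epsilon^2\|c\|^2$. By (7), $\mathbb E_x|c''^\top x|=O(\epsilon)$. Also $\|c'\|\le\|c\|$. By (5), replacing $c$ by $c'$ costs $O(\epsilon)$. ∎

**The algorithm.** Let $P^\circ$ solve $\mathrm{SDP}(0)$. On symmetric matrices, consider the quadratic form
$$\mathcal C(\Delta)=\mathbb E_x\,(x^\top\Delta x)^2/\|x\|^2 ,$$
in which $x=0$ contributes zero. Its trace is $\mathbb E_x\|x\|^2=1$. Let $\mathcal L$ be spanned by the compressions to $H''$ of the following matrices:

- the matrix $P^\circ$;
- the symmetric matrices supported on $H$;
- the leading $\epsilon^{-4}$ eigenvectors of $\mathcal C$.

Apply Proposition 3 in $H''$, with $D\le2\epsilon^{-5}$, $K=O(\epsilon^{-4})$ and $\delta=\epsilon^5$. This gives $2^{O(\epsilon^{-4}\log(1/\epsilon))}$ confined projectors. If $\mathrm{SDP}(\epsilon^{-2})$ is feasible, add a rounding of its solution to the list. Return the projector with the least $\varphi$, together with its optimal center.

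**Analysis.** Suppose first that $\|P^*-P^\circ\|_F\ge2/\epsilon$. The midpoint of $P^*$ and $P^\circ$ has fractionality at least $\frac14\|P^*-P^\circ\|_F^2\ge\epsilon^{-2}$, and value at most $\mathrm{OPT}+O(\epsilon)$. The rounded solution then succeeds, by Lemma 1 and Markov's inequality.

Otherwise, with probability at least $0.9$, some listed $P'=P^*+\Delta$ has $\|\pi\Delta\|_F\le\delta$, with $\Delta$ supported on $H''$. Since $\|P'\|_F=\|P^*\|_F$,
$$\|P'-P^\circ\|_F^2=\|P^*-P^\circ\|_F^2-2\langle\Delta,P^\circ\rangle\le4\epsilon^{-2}+2\delta\sqrt D .$$
So $\|\Delta\|_F=O(1/\epsilon)$, and by Cauchy–Schwarz
$$\big(\mathbb E_x|x^\top\Delta x|\big)^2\le\mathcal C(\Delta)\le\delta^2+\epsilon^4\|\Delta\|_F^2=O(\epsilon^2).$$

Next, $\|\Pi\Delta\Pi\|_F\le\delta$. Hence $|z^\top\Delta z|$ and $\|\Pi\Delta z\|$ are $O(\epsilon)$. Proposition 1(2) gives $\|P^*z\|=O(1)$, so $\|P'z\|^2=z^\top P'z=O(1)$ and $\|\Delta z\|=O(1)$. By (7), $\mathbb E_x|x^\top\Delta z|=O(\epsilon)$.

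Passing from $P^*$ to $P'$ thus changes $s$ by $O(\epsilon)$, and $q$ by $O(\epsilon)$ in mean. Hence $\varphi(P')\le\mathrm{OPT}+O(\epsilon)$. ∎

## B Proofs of the lower bounds

### B.1 Realization and emulation

**Proof of Proposition 4.** Put $S=\Sigma-\int xx^\top d\nu$, and let $\beta$ be a small inverse polynomial in $d$. Add to $\nu$ a mass $\beta/d$ at each point $\sqrt{d/\beta}\,S^{1/2}e_a$. Put the remaining mass at the origin, and symmetrize under $x\mapsto-x$.

The resulting distribution has covariance $\Sigma$. By (1), with $\eta$ in place of $\theta$, it satisfies $|\Phi(P,0)-\Psi(P)|=O(\beta)$.

The value $\Phi(P,0)$ is $\mathrm{poly}(d)$-Lipschitz in the atoms, the masses and $\theta$. Within the allowed error, we can therefore replace the distribution by a symmetric set of $n$ distinct points of a fine grid, with $n$ a large polynomial. For symmetric data, $\Phi(P,\cdot)$ is even and convex, so $\varphi(P)=\Phi(P,0)$. ∎

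**Proof of Proposition 5.** Take $\Sigma=I/d$. Then $\tau=\eta\langle P,\Sigma\rangle=\eta m/d$ does not depend on $P$. Put $\omega=\tau/(12K)$, and note that $K\ge1$.

For each test, place at $x=\sqrt{\tau/t}\,w$ a mass equal to $\omega$ times its probability. Here $\|x\|^2\le3$. Let $B$ be the part of $\mathbb E\,xx^\top$ that comes from the tests of type $\le$, so that $B\preceq\frac{3K}dI$. Add a mass $1/(4d)$ at each point
$$y_a=\sqrt\tau\,\big(I-\tfrac d{3K}B\big)^{1/2}e_a .$$
These points have second moment $\frac\tau{4d}I-\omega B$. The total mass is at most $1/3$, and the total second moment is at most $\frac\tau{2d}I\preceq\Sigma$.

Since $\|y_a\|^2\le\tau$, the points $y_a$ contribute a constant minus $\omega\langle P,B\rangle$ to the integral in (2). For a test point, put $q=x^\top Px$, and write
$$\min(q,\tau)=\begin{cases}\tau-(\tau-q)_+&\text{for a test of type }\ge,\\ q-(q-\tau)_+&\text{for a test of type }\le.\end{cases}$$
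The linear terms cancel $\omega\langle P,B\rangle$. Each positive part equals $\tau/t\ge\tau$ times the violation of its test. So $\Psi$ is an explicit constant $\Psi_0$ plus a term that is at least $\mu\omega\tau\operatorname{viol}(P)$ and vanishes with $\operatorname{viol}(P)$. ∎

### B.2 Proof of Theorem 1

We reduce from not-all-equal 3SAT [15], with $d$ variables and three distinct variables per clause. For a clause, let $w=(\pm e_a\pm e_b\pm e_c)/\sqrt3$ carry the signs of its literals. We ask for a unit vector $v$ with
$$v_a^2=\frac1d\ \text{ for all }a,\qquad (w^\top v)^2=\frac1{3d}\ \text{ for all clauses}.$$
These are tests on $P=vv^\top$, and also on $P=I-vv^\top$. Give them equal weights. The spread is at most $d$.

A solution of the formula, divided by $\sqrt d$, passes all tests. Conversely, suppose that $v$ violates every test by less than $1/(2d)$. Then $v_a^2>1/(2d)$ for all $a$. If the signs of $v$ made the three literals of a clause equal, we would have $(w^\top v)^2>3/(2d)$, a contradiction. So the signs of $v$ solve the formula.

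Hence unsatisfiable instances have $\operatorname{viol}\ge d^{-O(1)}$. Propositions 4 and 5 complete the proof. ∎

### B.3 The core system and Theorem 2(b)

**Proof of Proposition 6.** The projector onto the true literals of a solution has $\operatorname{err}=0$.

Let $E$ be the off-diagonal part of $P_{AA}$. In the first group, $w^\top Pw-\frac12$ has mean $(\operatorname{tr}P_{AA}-N)/(2N)$ and variance $\|E\|_F^2/(2N^2)$. Its mean absolute value is at most $3\operatorname{err}(P)$. This proves the trace bound, and Fact B gives $\|E\|_F=O(N\operatorname{err}(P))$.

Let $\xi$ be the left side of (3), and assume $\xi\le1$. Applying (6) both inside and outside $A$,
$$\sum_{a\in A}P_{aa}(1-P_{aa})\le\|E\|_F^2+\sum_{b\notin A}P_{bb}(1-P_{bb})=O(\xi N).$$
Rounding the diagonal of $P_{AA}$ to $\{0,1\}$ thus moves it by $O(\xi N)$ in $\ell_1$ norm. The last two groups read $O(N)$ off-diagonal entries, each $O(1)$ times. These have total absolute value $O(\sqrt N\|E\|_F)=O(\xi N)$.

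The rounded diagonal matrix therefore has total error $O(\xi N)$ on these two groups. Each equality that it fails contributes at least $1/3$. Since occurrences are bounded, we obtain an assignment violating $O(\xi N)$ constraints. For an unsatisfiable formula, this forces $\xi=\Omega(1)$. ∎

**Proof of Theorem 2(b), case $\mu\le1$.** Take $d=2N$ and $m=N$. The first group has $\mathbb E\,ww^\top=I/d$. For the other groups, use the bounded occurrences and the inequality
$$ww^\top\preceq\sum_{a\in\operatorname{supp}w}e_ae_a^\top .\tag{8}$$
So the core system has spread $O(1)$. By Propositions 5 and 6, $\min\Psi=\Psi_0$ in the satisfiable case, and $\min\Psi\ge\Psi_0+\Omega(N^{-1/2})$ otherwise. Apply Proposition 4.

**Case $\mu>1$.** Put $L=\lceil N^{3/2}\rceil$. Let $\mathbb R^d=A\oplus B_1\oplus B_2$ with $\dim B_i=L$, and let $m=N+L=d/2$. Set
$$\gamma_0=\min(1,\mu-1),\qquad\omega=\frac{\gamma_0}{2\mu},\qquad\beta=\frac1\eta-\omega\ge\frac12 .$$
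Let $\nu$ be $\omega$ times the distribution of $x=w/\sqrt t$ over the core system, and take
$$\Sigma=\int xx^\top d\nu+\frac\beta L\,(I_{B_1}+2I_{B_2}),\qquad \Psi_0=\operatorname{tr}\Sigma+\frac{\mu-1}\eta-\mu\omega .$$

For a projector $P$ of rank $m$, put
$$q=x^\top Px,\qquad e=\mathbb E|q-1|\ge\operatorname{err}(P),\qquad p_i=\frac{\operatorname{tr}P_{B_iB_i}}L,\qquad g=p_1+2p_2-1 .$$
Then $\langle P,\Sigma\rangle=1/\eta+\omega\,\mathbb E(q-1)+\beta g$. In the satisfiable case, the projector onto $B_1$ and the true literals has $q\equiv1$ and $g=0$. Hence it has $\Psi=\Psi_0$.

In general, $\tau=\eta\langle P,\Sigma\rangle$ satisfies $|\tau-1|\le\omega e+\beta|g|$. Using $\min(q,\tau)\le1-(1-q)_++|\tau-1|$ in (2), we get
$$\begin{aligned}\Psi(P)-\Psi_0&\ge(\mu-1)\beta g+\omega\,\mathbb E\big[(\mu-1)(q-1)_++(1-q)_+\big]-\mu\omega(\omega e+\beta|g|)\\&\ge\tfrac12\gamma_0\omega e+\beta\big((\mu-1)g-\tfrac12\gamma_0|g|\big).\end{aligned}$$
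The rank condition and Proposition 6 give $|p_1+p_2-1|\le6Ne/L=O(e/\sqrt N)$. Thus $g=p_2+O(e/\sqrt N)$. For large $N$, it follows that
$$\Psi(P)-\Psi_0=\Omega(e+p_2).$$

Finally,
$$\sum_{b\notin A}P_{bb}(1-P_{bb})\le L(1-p_1+p_2)=O\big(L(e+p_2)\big).$$
In the unsatisfiable case, (3) therefore gives $e+p_2=\Omega(N^{-1/2})=\Omega(r^{-1/3})$. Apply Proposition 4. ∎

### B.4 Proposition 7 and Theorem 3(b)

**Proof of Proposition 7.**

*Spread.* In a probe, $ww^\top\preceq uu^\top+vv^\top$. In each group of (T1)–(T4), both $\mathbb E\,uu^\top$ and $\mathbb E\,vv^\top$ are at most $I/k$. In (T5), each coordinate occurs in $O(k)$ of the $\Theta(k^2)$ tests, and (8) applies. So the spread is $O(1)$.

*Completeness.* Take the random solution of (4) in which each $Z^h$ is uniform. With probability $1-o(1)$, all six matrices have operator norm $O(\sqrt k)$ [19, Sec. 4.4]. For a small enough constant $\delta$, each $X=\delta Z^h/\sqrt k$ then has $\|X\|\le1/2$. By Hoeffding's inequality and a union bound, the $\mathrm{poly}(k)$ inequalities in (T4) also hold with probability $1-o(1)$. Fix a solution with both properties.

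For each $h$, consider the matrix with row blocks $R_1,R_2$ and column blocks $C_1,\dots,C_4$ given by
$$\begin{pmatrix}X&\frac12I&(\frac34I-XX^\top)^{1/2}&0\\[2pt] X&-2XX^\top&0&\big(I-XX^\top-4(XX^\top)^2\big)^{1/2}\end{pmatrix}.$$
Its rows are orthonormal. Complete it to an orthogonal matrix $U_h$ using the rows $R_3,R_4$, and put
$$Q=\bigoplus_{h=1}^6\begin{pmatrix}0&U_h\\U_h^\top&0\end{pmatrix}.$$
This is a reflection of trace zero, so $P=(I+Q)/2$ has rank $m$. The diagonal blocks of $Q$ vanish, and $(XX^\top)_{aa}=\delta^2$. All tests (T1)–(T5) are satisfied.

*Soundness.* Suppose that $\operatorname{viol}(P)\le k^{-1/2}\log^{-3}k$. Then each group has mean violation $O(\xi/\sqrt k)$, where $\xi=\log^{-2}k$. Fix $h$, and put $Y=\sqrt kX/\delta$ and $Y'=\sqrt kX'/\delta$. Write $\operatorname{avg}$ for the average over the $k^2$ entries, with products taken entrywise.

*Step 1: the inner product is large.* By Fact B, each block prescribed in (T1) is within $O(\xi\sqrt k)$ of its prescribed value in Frobenius norm. Every block of $Q$ has Frobenius norm at most $\sqrt k$. Since $Q^2=I$,
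$$0=\sum_B\langle Q_{R_1B},Q_{R_2B}\rangle .$$
For $B\ne C_1,C_2$, one of the two factors is prescribed to vanish. For $B=R_1$, this factor is $Q_{R_2R_1}=Q_{R_1R_2}^\top$. Together with (T2), this gives
$$\langle X,X'\rangle=-\tfrac12\operatorname{tr}Q_{R_2C_2}+O(\xi k)=\delta^2k+O(\xi k).$$
Equivalently, $\operatorname{avg}(YY')=1+O(\xi)$.

*Step 2: large entries carry little mass.* Let $\bar Y$ be $Y$ clipped to $[-1,1]$. Group (T3) gives $\operatorname{avg}|Y-\bar Y|=O(\xi)$. We upgrade this to a mean-square bound by a Calderón–Zygmund stopping argument.

Call a dyadic interval of a row *heavy* if the mean of $Y^2$ on it exceeds $(18\lambda)^2$. By Fact B, a heavy interval $\mathcal I$ of length $j$ in row $a$ has
$$\mathbb E_\chi\Big(j^{-1/2}\Big|\sum_{b\in\mathcal I}\chi_bY_{ab}\Big|-\lambda\Big)_+\ge\lambda .$$
By (T4), the heavy intervals of each length cover a fraction $O(\xi/\lambda)$ of the entries. Together they cover a fraction $O(\xi\log k/\lambda)$.

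Rows of $Q$ are unit vectors, so a whole row of $Y$ has mean square at most $\delta^{-2}$. For large $k$ it is not heavy. Each maximal heavy interval thus has a parent that is not heavy, and so has mean square at most $2(18\lambda)^2$. These intervals are disjoint, and contribute $O(\lambda\xi\log k)$ to $\operatorname{avg}Y^2$.

Every other entry has $|Y-\bar Y|\le|Y|\le18\lambda$. Therefore
$$\operatorname{avg}(Y-\bar Y)^2=O(\lambda\xi\log k)+O(\lambda\xi)=o(1).$$
The same holds for $Y'$.

*Step 3: decoding.* By Steps 1 and 2 and Cauchy–Schwarz, $\operatorname{avg}(\bar Y\bar Y')=1-o(1)$. Hence $\operatorname{avg}|\bar Y|=1-o(1)$. Restoring the index $h$, the sign matrix $Z^h$ of $Y^h$ satisfies $\operatorname{avg}|Y^h-Z^h|=o(1)$.

If the matrices $Z^h$ violate an inequality (4), its left side equals $6$. Then either
$$\sum_h\sigma_hY^h_{a_hb_h}\ge5\qquad\text{or}\qquad\sum_h|Y^h_{a_hb_h}-Z^h_{a_hb_h}|\ge1 .$$
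By (T5), the first case occurs for $O(\xi k^2)$ inequalities. By bounded occurrences, the second occurs for $o(k^2)$ inequalities. So only $o(k^2)$ inequalities are violated, and for large $k$ the formula is satisfiable. ∎

**Proof of Theorem 3(b).** Start from a 3-CNF formula with $M$ clauses. Fact A and Propositions 7, 5 and 4 produce, in deterministic polynomial time, an instance with $d^2=M\log^{O(1)}M$ and $n=\mathrm{poly}(d)$.

Approximating its optimum within $1+\epsilon$ decides the formula, for some $\epsilon=\Theta(d^{-1/2}\log^{-3}d)$. Here $\epsilon^{-4}=M\log^{O(1)}M$, and $\epsilon\ge1/d$ for large $d$. If $C$ is large enough, either algorithm in the statement would decide the formula in time $2^{o(M)}$. By the sparsification lemma [10], this contradicts ETH, or its randomized version for a randomized algorithm. ∎
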